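# Estimating partition functions with unreliable reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms estimate the partition function $Z(\beta)=\sum_{x\in\chi}e^{-\beta H(x)}$ to relative error $\epsilon$ with a number of reflections through Gibbs states that scales as $1/\epsilon$. We ask whether this scaling survives when a constant fraction of the reflections silently fail, all other gates being perfect. For unstructured search, such failures destroy the quantum speedup.

We show that one copy of a state, which is returned intact, turns a controlled reflection that is skipped with probability $p<1$ into an exact one, using $20/(1-p)$ calls on average. For constant $p$, any algorithm with $T$ reflections at classically chosen temperatures can then be run with $O(T)+\tilde O(\log|\chi|)$ faulty ones. Given exact queries to $H$, we estimate $Z(\infty)$ with $\tilde O(\sqrt{\log|\chi|}/\epsilon)$ faulty reflections, and with $\tilde O(\log^{3/2}|\chi|/\epsilon)$ reflections under any noise of constant rate below $1/2$ that commutes with the projector on the Gibbs state. In contrast, Gaussian temperature errors of fixed size force $\Omega(1/\epsilon^2)$ calls on large state spaces. We also determine the complexity of distinguishing two Hamming weights with a faulty oracle.

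## 1 Introduction

The partition function normalizes the Gibbs distribution of a Hamiltonian. At zero temperature it counts ground states, so it encodes problems such as counting colorings, matchings and independent sets. Classical annealing algorithms estimate it from a number of samples proportional to $1/\epsilon^2$ [ŠVV09]. Quantum algorithms use reflections through coherent Gibbs states and reduce the dependence to $1/\epsilon$ [Mon15, HW20, AHN+22, CH23]. Chen and Nannicini [CN24] took these reflections as the measure of cost and gave an $\Omega(1/\epsilon)$ lower bound.

These works treat the reflections as essentially perfect. Inexact reflections do occur in the proof of [CN24], where the parameters are chosen to make even one failure unlikely. We ask what happens when a constant fraction of the reflections go wrong, and the algorithm is not told which.

One might expect the speedup to disappear. Regev and Schiff [RS08] proved that searching $N$ items takes $\Omega(N)$ queries if each query is skipped with constant probability. In this note we show that skipped reflections cost an annealing algorithm only a constant factor. The $1/\epsilon$ scaling also survives much more general noise, but it does not survive errors in the temperature.

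The remainder of this section gives definitions, earlier work and our results. Section 2 treats skipped reflections, Section 3 general noise, and Section 4 temperature errors. Section 5 treats skipped queries, and Section 6 lists open problems.

### 1.1 Notation

For $H:\chi\to\{0,\dots,n\}$ we write
$$N=|\chi|,\qquad q=\ln(3N),\qquad L=\sqrt{q\ln(4n)},\qquad \lambda=\ln(4nq).$$
The notation $\tilde O$ hides factors polynomial in $\lambda$ and $\log(1/\epsilon)$, so $L=\tilde O(\sqrt{\log|\chi|})$. We take $0<\epsilon\le1/4$, and algorithms must succeed with probability $2/3$. For nonempty $S\subseteq\chi$, $|S\rangle$ is the uniform superposition over $S$.

### 1.2 Basic definitions

We assume that $H$ takes the value $0$, so that $Z(\infty)\ge1$. Let $\mu_\beta(x)=e^{-\beta H(x)}/Z(\beta)$ and
$$|\mu_\beta\rangle=\sum_x\sqrt{\mu_\beta(x)}\,|x\rangle,\qquad P_\beta=|\mu_\beta\rangle\langle\mu_\beta|,\qquad F(a,b)=\langle\mu_a|\mu_b\rangle^2 .$$
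A *query* is the unitary $O_H|x,y\rangle=|x,y\oplus H(x)\rangle$. A *reflection* at $\beta\in[0,\infty]$ is the controlled unitary $I-2|1\rangle\langle1|\otimes P_\beta$. The value $\beta$ is classical and may depend on earlier measurements. Gates that do not depend on $H$ are perfect and free, so $|\mu_0\rangle$ is free.

We call an algorithm an *annealing algorithm* if the inverse temperatures $\beta^{(1)},\beta^{(2)},\dots$ of its reflections satisfy $F(\beta^{(t-1)},\beta^{(t)})\ge c$ for a constant $c>0$, where $\beta^{(0)}=0$.

We consider three kinds of error. Errors occur independently between calls and are not signalled, and the rate $p$ is known.

- A *$p$-faulty* oracle acts correctly with probability $1-p$, and as the identity otherwise.
- A *$p$-noisy* reflection acts correctly with probability $1-p$. Otherwise it applies an unknown channel, possibly different at each call, whose Kraus operators commute with $I\otimes P_\beta$. This allows any damage to the control qubit and any scrambling of the orthogonal complement of $|\mu_\beta\rangle$.
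- A *$\tau$-jittered* reflection requested at $\beta$ is performed at $\beta+\tau g$, where $g$ is a standard Gaussian.

### 1.3 Existing results

With perfect reflections, Cornelissen and Hamoudi [CH23] achieve $\tilde O(\log^{3/4}|\chi|/\epsilon)$. Zhang [Zha26] recently gave an estimator that uses $\tilde O(\ell/\epsilon)$ reflections on a schedule of length $\ell$, and schedules of length $O(L)$ exist [ŠVV09, AHN+22]. We use Zhang's estimator, and claim nothing new in the noiseless setting.

The general protection methods that we know of lose the quadratic speedup. Lolck, Mančinska and Paraashar [LMP24] simulate $T$ Boolean queries with $O(T^3\log T)$ faulty ones, for $p\le1/2$. Simulating $T$ reflections by the Zeno effect, as in [LL16], takes $O(T^2)$ measurements. Simulating them from copies of the state takes $O(T^2)$ copies [LMR14, KLL+17].

Rosmanis [Ros23] extends the bound of [RS08] to depolarizing and dephasing noise. Agarwal, Rao and Song [ARS26] bound faulty query complexity from below by the fractional block sensitivity at the all-zero string. Shen and Choi [SC26] preserve speedups for Boolean oracles in a different model, with independent noise on each qubit. In metrology, error correction can restore $1/\epsilon$ scaling for a known one-parameter family of channels [ZJ21]. The code is tailored to that family, whereas our states are unknown vectors in a very large space. We have not found earlier work on Gibbs reflections with a constant error rate.

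### 1.4 Contributions

**Theorem 1 (Informal).** *Fix $p<1$. An algorithm with $T$ reflections can be simulated with $O(T)+\tilde O(\log|\chi|)$ $p$-faulty reflections, and with $O(T)$ if it is an annealing algorithm. Given exact queries, $\tilde O(\sqrt{\log|\chi|}/\epsilon)$ $p$-faulty reflections suffice to estimate $Z(\infty)$.*

The idea is to let a copy of the state do the reflecting. The oracle only checks whether the copy has been recovered, and the statistics of this check do not depend on the data. A failed check can therefore be rewound. This does not contradict [RS08]: in search, the copy would be the answer, while a Gibbs state can be reached by cooling.

**Theorem 2 (Informal).** *Fix $p<1/2$. Given exact queries, $\tilde O(\log^{3/2}|\chi|/\epsilon)$ $p$-noisy reflections suffice to estimate $Z(\infty)$.*

The inexact states in the proof of [CN24] are Gibbs states at a slightly wrong temperature. Random errors of this kind do remove the speedup.

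**Theorem 3 (Informal).** *With $\tau$-jittered reflections and exact queries, estimating $Z(\infty)$ takes $\Omega(\min\{\tau^2/\epsilon^2,|\chi|^{1/5}\})$ calls, provided that $|\chi|\ge\epsilon^{-2}$ is sufficiently large.*

The bound of [CN24] rests on the Hamming weight problem of Nayak and Wu [NW99]. Our method also settles that problem under faults.

**Theorem 4 (Informal).** *For $p<1$, distinguishing Hamming weight $k$ from $k'>k$ in an $N$-bit string takes*
$$\Theta\left(\frac1{1-p}\left(\frac{\sqrt{k'(N-k)}}{k'-k}+\frac{pN}{k'}\right)\right)$$
*$p$-faulty queries.*

For constant $p$, the faults thus add only the cost of finding a single $1$. In particular, the instance of [CN24], with weights $N(1/2\pm\delta)$, still has complexity $\Theta(1/\delta)$.

## 2 Faulty reflections

In this section we build an exact reflection from faulty ones, and then show how to obtain the copies that the construction needs.

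### 2.1 Preliminaries

Let $z=\ln Z$, and let $E(\beta)=-z'(\beta)$ be the mean energy, which is nonincreasing. We assume $H\not\equiv0$ in the next statement, since otherwise $F\equiv1$. These facts are standard; see [ŠVV09].

**Proposition 1.** *For $0\le a\le b\le\infty$ with $a$ finite:*

1. *$F(a,b)$ is nonincreasing in $b$.*
2. *$-\ln F(a,b)\le\big(z(a)-z(b)\big)\min\{1,\ln(E(a)/E(b))\}$.*
3. *$F(a,a+1/n)\ge3/4$.*
4. *If $a\ge q$ or $E(a)\le1/4$, then $F(a,\infty)=Z(\infty)/Z(a)\ge3/4$.*

*Proof.* With $m=(a+b)/2$ and $b$ finite,
$$-\ln F(a,b)=z(a)+z(b)-2z(m)=\int_a^mE-\int_m^bE .$$
Its derivative in $b$ is $E(m)-E(b)\ge0$, which gives (1). The second integral is at least $E(b)/E(a)$ times the first, and $1-e^{-y}\le\min\{1,y\}$, which gives (2). The case $b=\infty$ follows by taking limits. Since $z''\le n^2/4$, we have $-\ln F(a,a+1/n)\le1/16$, which gives (3). For (4), either $Z(a)\le Z(\infty)+1/3$, or $\mu_a(H\ne0)\le E(a)\le1/4$. ∎

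The next statement is the phase-kickback step of Zhang's estimator. It is obtained by singular value transformation and Hamiltonian simulation [GSLW19].

**Proposition 2 ([Zha26], Sections 1.2.4 and 4).** *Let $|\phi\rangle$ be a state and $\Pi$ a projector such that $\alpha=\|\Pi|\phi\rangle\|^2$ is at least a fixed positive constant. For real $t$ and $0<\delta<1/2$, there is a circuit that maps $|\phi\rangle|0\rangle$ to within $\delta$ of $e^{it\ln\alpha}|\phi\rangle|0\rangle$. It acts on the first register only through controlled applications of $I-2|\phi\rangle\langle\phi|$ and $I-2\Pi$, of which it uses $(1+|t|)\operatorname{polylog}((2+|t|)/\delta)$.*

### 2.2 Construction of an exact reflection

A *$p$-faulty test* for a projector $P$ behaves as follows. With probability $1-p$ it measures $\{P,I-P\}$ and accepts on the first outcome. With probability $p$ it does nothing and does not accept.

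A faulty controlled reflection gives such a test: prepare the control in $|+\rangle$ and accept if it is then measured as $|-\rangle$. Adding a known projector $Q$ on other registers to the control condition gives a $p$-faulty test for $Q\otimes P$, still with one call.

We first check that the rewinding technique of Marriott and Watrous [MW05, Wat09] tolerates faults.

**Proposition 3.** *Let $A,B$ be isometries with $A^\dagger B=\sqrt F\,I$, where $F>0$ may be unknown. Suppose we have $p$-faulty tests for $AA^\dagger$ and $BB^\dagger$.*

*(a) We can map $A\xi$ exactly to $B\xi$, for every $\xi$, with $(2+2/F)/(1-p)$ tests in expectation.*

*(b) Given $A\xi$, we can toss a coin with bias in $[0.99F,F]$ and restore $A\xi$, with $O(1/(1-p))$ tests in expectation.*

*The tests need only be correct on the span of the ranges of $A$ and $B$.*

*Proof.* Assume $F<1$, the case $F=1$ being immediate. Write $B=\sqrt F A+\sqrt{1-F}A'$, where $A'$ is an isometry with $A^\dagger A'=0$. Identify $A\xi$ with $|0\rangle\otimes\xi$ and $A'\xi$ with $|1\rangle\otimes\xi$. The two projectors become $|0\rangle\langle0|\otimes I$ and $|v\rangle\langle v|\otimes I$, where $|v\rangle=\sqrt F|0\rangle+\sqrt{1-F}|1\rangle$. So the tests act only on the qubit, whether or not they fail, and $\xi$ is untouched.

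(a) Repeatedly choose one of the two tests by a fair coin, until a $B$-test accepts. The state is then $B\xi$. The tests that do not fail form a uniformly random sequence of $A$- and $B$-measurements, each costing $1/(1-p)$ tests on average.

The first $B$-measurement comes after 2 measurements on average, and accepts with probability $F$. Otherwise the qubit is orthogonal to $|v\rangle$. Waiting for an $A$-measurement and then a $B$-measurement takes 4 measurements on average. This cycle accepts with probability $2F(1-F)$, and otherwise returns to the same state. The expected number of measurements is
$$2+(1-F)\frac{4}{2F(1-F)}=2+\frac2F .$$

(b) Apply $\lceil5/(1-p)\rceil$ $B$-tests and report whether any accepts. The bias is between $(1-e^{-5})F$ and $F$. Then apply random tests until an $A$-test accepts. The first $A$-measurement rejects with probability at most $2F(1-F)$. After a rejection, $4/(2F(1-F))$ more measurements are needed on average. So at most 6 measurements are needed in expectation. ∎

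The next proposition is the main tool of the paper. It combines the swap trick of [LMR14] with a linear combination of unitaries, and uses rewinding in the role of oblivious amplitude amplification [BCC+14].

**Proposition 4.** *Let $P=|\psi\rangle\langle\psi|$. Suppose we have one copy of $|\psi\rangle$, and $p$-faulty tests for $Q\otimes P$ for known projectors $Q$. Then we can apply $R=I-2|1\rangle\langle1|\otimes P$ exactly to an arbitrary input, with $20/(1-p)$ tests in expectation. The copy is returned unchanged.*

*If the target of $R$ lies in a subspace $\mathcal V$ containing $|\psi\rangle$, then it stays there, and the tests need only be correct on $\mathcal V$.*

*Proof.* Let $\xi$ be the input, consisting of the control qubit, the target and any other registers. Add a qubit in the state $|s\rangle=\sqrt{1/3}\,|0\rangle+\sqrt{2/3}\,|1\rangle$, and define
$$A\xi=|s\rangle\otimes|\psi\rangle\otimes\xi .$$
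Let SWAP exchange the copy and the target. Define a unitary $W$ as follows, where the projectors act on the new qubit:
$$W=\begin{cases}|0\rangle\langle0|\otimes I-|1\rangle\langle1|\otimes\mathrm{SWAP}&\text{if the control is }1,\\[2pt] \big(|1\rangle\langle1|-|0\rangle\langle0|\big)\otimes I&\text{if the control is }0.\end{cases}$$
This unitary uses no oracle calls, and $W^\dagger=W$.

Taking the expectation of SWAP in the state $|\psi\rangle$ of the copy leaves the operator $P$ on the target. Hence $A^\dagger WA$ equals $\frac13I-\frac23P$ when the control is 1, and $\frac13I$ when it is 0. That is,
$$A^\dagger WA=R/3 .$$

Put $B=WAR$. Then $B$ is an isometry and $A^\dagger B=R^2/3=I/3$. The projector $AA^\dagger$ is $|s\rangle\langle s|\otimes P$, acting on the new qubit and the copy, and $BB^\dagger=WAA^\dagger W$. We can test both with one call each.

Proposition 3(a) with $F=1/9$ maps $A\xi$ to $B\xi$ with $20/(1-p)$ tests in expectation. Applying $W$ then gives
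$$AR\xi=|s\rangle\otimes|\psi\rangle\otimes R\xi .$$
Finally, SWAP and the tests preserve $\mathcal V\otimes\mathcal V$. ∎

### 2.3 Cooling schedule and estimator

We now put the known ingredients in a form that works in both of our noise models. The schedule follows [ŠVV09, HW20, AHN+22].

**Proposition 5.** *With probability $0.99$ we can find a schedule $0=\beta_0<\dots<\beta_\ell=\infty$ with $\ell\le2L+2$ and $F(\beta_i,\beta_{i+1})\ge1/15$. The procedure finds the points in order and tosses $O(L\lambda^2)$ coins. Each coin has bias in $[0.99F(a,b),F(a,b)]$, where $a$ is the latest point found and $b$ is chosen by the procedure.*

*Proof.* Use the grid $\{0,1/n,\dots,\lceil nq\rceil/n,\infty\}$. Neighbouring grid points have $F\ge3/4$, by Proposition 1. With $O(\lambda)$ tosses we can declare a point $b$ *near* or *far*, so that near implies $F(a,b)>1/2$ and far implies $F(a,b)<3/4$. The error probability is small enough for a union bound over $O(L\lambda)$ such decisions.

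If $\infty$ is near, we make it the next point. Otherwise, binary search finds neighbours $b<b'$ with $b$ near and $b'$ far, and we make $b'$ the next point. The triangle inequality for angles gives
$$F(a,b')\ge\cos^2(\pi/4+\pi/6)>1/15 .$$

For $i\le\ell-2$, both $\beta_{i+1}$ and $\infty$ were far from $\beta_i$. So $-\ln F(\beta_i,\beta_{i+1})>\ln(4/3)$ and $E(\beta_i)>1/4$. Proposition 1(2) and Cauchy–Schwarz give
$$(\ell-2)\sqrt{\ln(4/3)}\le\sum_{i\le\ell-3}\sqrt{\big(z(\beta_i)-z(\beta_{i+1})\big)\ln\frac{E(\beta_i)}{E(\beta_{i+1})}}\le\sqrt{q\ln(4n)} .$$
Thus $\ell\le2L+2$. ∎

For a known function $Y:\chi\to[0,1]$ of the energy, let
$$|\phi_{\beta,Y}\rangle=\sum_x\sqrt{\mu_\beta(x)}\,|x\rangle\big(\sqrt{1-Y(x)}\,|0\rangle+\sqrt{Y(x)}\,|1\rangle\big),$$
and let $\Pi$ project the last qubit on $|1\rangle$. A unitary with two queries maps $|\mu_\beta\rangle|0\rangle$ to this state. A reflection or test for it therefore costs one reflection at $\beta$ and $O(1)$ queries. The following estimator is Zhang's [Zha26], based on Bennett's identity [Ben76]. We choose its constants by binary search.

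**Proposition 6.** *Given a schedule as in Proposition 5, we can estimate $Z(\infty)$ with probability $0.9$ in two passes over the pairs $(\beta_i,\beta_{i+1})$.*

- *For each pair, the first pass measures $\Pi$ on $\tilde O(1)$ states $|\phi_{\beta,Y}\rangle$ with $\beta\in\{\beta_i,\beta_{i+1}\}$.*
- *For each pair, the second pass applies circuits from Proposition 2 to two such states, using $\tilde O(1/\epsilon)$ reflections. These states satisfy $\|\Pi|\phi_{\beta,Y}\rangle\|^2\in[1/150,1/2]$.*

*Proof.* Fix a pair $(a,b)$. Let $\rho=Z(b)/Z(a)\in[1/N,1]$ and $w=e^{-(b-a)H}$, where $w$ is the indicator of $H=0$ if $b=\infty$. Then $\rho\mu_b=w\mu_a$. For $r>0$ define
$$\alpha^+=\mathbb E_{\mu_a}\frac{w}{2(r+w)},\qquad \alpha^-=\mathbb E_{\mu_b}\frac{r}{2(r+w)} .$$
We have $\alpha^-/\alpha^+=r/\rho$. By Cauchy–Schwarz,
$$\alpha^++\alpha^-=\frac{r+\rho}2\sum_x\frac{\mu_a(x)\mu_b(x)}{r\mu_a(x)+\rho\mu_b(x)}\ge\frac{F(a,b)}2\ge\frac1{30}.$$
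So $\alpha^--\alpha^+$ is at least $1/90$ when $r\ge2\rho$, and at most $-1/90$ when $r\le\rho/2$. In the first pass, binary search over powers of two finds $r\in(\rho/4,2\rho)$ with $\tilde O(1)$ measurements. For this $r$, both $\alpha^\pm$ lie in $[1/150,1/2]$.

Now $\ln Z(\infty)=\ln N+\sum_i\ln r_i+\Lambda$, where $\Lambda=\sum_i(\ln\alpha_i^+-\ln\alpha_i^-)$ and $|\Lambda|\le\ell\ln4$. In the second pass, prepare $J=\log_2(\ell/\epsilon)+O(1)$ qubits in $|+\rangle$. For each term $\pm\ln\alpha_i^\pm$ and each $j<J$, apply Proposition 2 controlled by qubit $j$, with $t=\pm2^j/\ell$ and $\delta=1/(400\ell J)$.

Up to a total error of $1/200$, qubit $j$ acquires the relative phase $e^{i2^j\Lambda/\ell}$. The inverse Fourier transform then gives $\Lambda$ to within $\epsilon/2$ with probability $0.95$. Each term uses $\tilde O(1/\epsilon)$ reflections. ∎

### 2.4 Proof

We now state Theorem 1 precisely.

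**Theorem 5 (Faulty reflections).** *Let $0\le p<1$. An algorithm with at most $T$ reflections can be simulated to within total variation distance $1/10$, with no additional queries, using*

*(a) $O(T/(1-p))$ $p$-faulty reflections if it is an annealing algorithm;*

*(b) $O((T+L^2+L\lambda^2)/(1-p))$ $p$-faulty reflections in general.*

*Moreover:*

*(c) $Z(\infty)$ can be estimated with $\tilde O(L/(\epsilon(1-p)))$ $p$-faulty reflections and $\tilde O(L/\epsilon)$ exact queries.*

*Proof.* We bound expected costs. Stopping at a large constant times the bound adds an arbitrarily small constant error, by Markov's inequality.

(a) Keep one extra register, initially in $|\mu_0\rangle$. Before each reflection, move it to the Gibbs state at the required temperature by Proposition 3(a). Then apply Proposition 4. Both steps are exact and cost $O(1/(1-p))$.

(b) Run Proposition 5, keeping one copy of the Gibbs state at the latest point found. Proposition 3(b) supplies the coins and Proposition 3(a) moves the copy. This costs $O(L\lambda^2/(1-p))$.

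Next, prepare one copy of each $|\mu_{\beta_i}\rangle$ by moving $|\mu_0\rangle$ along the schedule. This costs $O(\ell^2/(1-p))$. For a reflection at $\beta\in[\beta_i,\beta_{i+1}]$, Proposition 1(1) gives $F(\beta_i,\beta)\ge1/15$. Move the $i$-th copy to $\beta$, apply Proposition 4, and move it back, all at cost $O(1/(1-p))$.

(c) Find a schedule as in (b). Suppose for the moment that reflections are perfect, and run Proposition 6 with a single Gibbs register.

We move this register between adjacent schedule points by Proposition 3(a), and walk it back to $\beta_0$ between the passes. In the first pass, we replace each measurement of $\Pi$ on a state $|\phi\rangle$ by the procedure of Proposition 3(b), for $|\phi\rangle$ and the normalized vector $\Pi|\phi\rangle$. On their span, $\Pi$ is the projector on the second vector. As $p=0$ here, the bias is exact and the state is restored. In the second pass, the circuits return the state, up to the error already counted.

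This is an annealing algorithm with $\tilde O(L/\epsilon)$ reflections and queries. Apply (a). ∎

## 3 Noisy reflections

Proposition 4 no longer applies directly, because a noisy test can destroy any state that it rejects. We arrange that the oracle only rejects a state that we can replace.

**Theorem 6 (Noisy reflections).** *For every constant $p<1/2$, $Z(\infty)$ can be estimated with $\tilde O(L^3/\epsilon)$ $p$-noisy reflections and $\tilde O(L/\epsilon)$ exact queries.*

*Proof.* We proceed in four steps.

*Step 1: filters.* A *filter* at $\beta$ measures $\{P_\beta,I-P_\beta\}$, reports the outcome, and discards the register on rejection. To approximate it, run the test of Section 2.2 $m$ times on the same register, with fresh control qubits, and take the majority.

The range and the kernel of $P_\beta$ are invariant under every call. On either subspace, each round is correct with probability at least $1-p$, whatever happened before. So the majority is wrong with probability $\delta=e^{-\Omega(m)}$.

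Dilate the procedure to an isometry, which commutes with $P_\beta$. Modify it by overwriting the reported bit with the true value of $P_\beta$, and recording any disagreement in the environment. This changes the isometry by at most $\sqrt{2\delta}$ in norm. Since $P_\beta$ has rank one, the modified procedure is exactly a filter. Thus $M$ filters can be simulated to small constant error with $m=O(\log M)$. From now on we use perfect filters.

*Step 2: fresh Gibbs states.* We cool by measurement, as in [SBBK08]. Let
$$\gamma_0=0,\qquad \gamma_{j+1}=\gamma_j+\frac{\max\{1/n,\ \gamma_j/q\}}{\ln(4n)},$$
stopping at the first point that is at least $q$. There are $O(q\ln^2(4n))$ points. To prepare $|\mu_\beta\rangle$, filter $|\mu_0\rangle$ at the successive points below $\beta$ and then at $\beta$. Restart on any rejection.

We have $\gamma E(\gamma)\le z(0)-z(\gamma)\le q$, so $E(\gamma)\le\min\{n,q/\gamma\}$. Hence $z$ drops by at most $1/\ln(4n)$ in each step that starts below $q$.

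Consider the first point visited that has $E\le1/4$ or is at least $q$, if there is one. We bound the sum of $-\ln F$ over all steps by Proposition 1(2) and (4):

- The steps between earlier points contribute at most $1$ in total.
- The step that reaches this point contributes at most $1$.
- All later steps contribute at most $\ln(4/3)$ in total.

So an attempt succeeds with probability at least $e^{-3}$, and a fresh copy costs $\tilde O(L^2)$ filters in expectation. Fresh copies supply the coins of Proposition 5 and the first pass of Proposition 6, at total cost $\tilde O(L^3)$.

*Step 3: fresh orthogonal states.* Let $|\phi\rangle$ be a state of the second pass. Let $|g\rangle$ and $|h\rangle$ be the normalizations of $\Pi|\phi\rangle$ and $(I-\Pi)|\phi\rangle$, and let $\mathcal V$ be their span. Let $|\phi^\perp\rangle\in\mathcal V$ be a unit vector orthogonal to $|\phi\rangle$.

We can measure $\{|\phi\rangle\langle\phi|,I-|\phi\rangle\langle\phi|\}$ destructively. To do so, undo the rotation of the last qubit, measure that qubit, and filter the Gibbs register.

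Since $\|\Pi|\phi\rangle\|^2\in[1/150,1/2]$, measuring $\Pi$ on $O(1)$ fresh copies gives $|g\rangle|h\rangle$. With probability $1/2$, a swap test turns this into the antisymmetric state of $\mathcal V\otimes\mathcal V$. Up to a phase, that state is
$$\big(|\phi\rangle|\phi^\perp\rangle-|\phi^\perp\rangle|\phi\rangle\big)/\sqrt2 .$$
Measure its first half destructively. With probability $1/2$ the measurement accepts and leaves $|\phi^\perp\rangle$. So a copy of $|\phi^\perp\rangle$ costs $O(1)$ Gibbs states, filters and queries in expectation.

*Step 4: reflections on $\mathcal V$.* We implement a perfect test for $Q\otimes|\phi\rangle\langle\phi|$ on a register that lies in $\mathcal V$:

1. Prepare an auxiliary register in $|\phi^\perp\rangle$, and swap it with the tested register conditionally on $Q$.
2. Measure the auxiliary register destructively.
3. Replace it by a fresh $|\phi\rangle$ on acceptance, or by a fresh $|\phi^\perp\rangle$ on rejection.
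4. Repeat the conditional swap.

On $\mathcal V$ both measurement outcomes have rank one. So items 2 and 3 together apply $|\phi\rangle\langle\phi|$ or $|\phi^\perp\rangle\langle\phi^\perp|$ to the auxiliary register, however the measurement is implemented. After item 4, that register is again in $|\phi^\perp\rangle$. The other registers have undergone $Q\otimes|\phi\rangle\langle\phi|$ on acceptance, and its complement on rejection.

The circuits of Proposition 2 keep their first register in $\mathcal V$. Proposition 4 therefore implements each of their reflections exactly, with $O(1)$ fresh Gibbs states, filters and queries in expectation. There are $\tilde O(L/\epsilon)$ reflections, and each fresh state costs $\tilde O(L^2)$ filters. Markov's inequality and Step 1 finish the proof. ∎

## 4 Lower bound for temperature errors

### 4.1 Preliminaries

We use a special case of a theorem of Belovs and Rosmanis, which extends [AKKT20].

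**Proposition 7 ([BR20]).** *Let $N\ge5K$ and $K<K'\le2K$. An unknown set $S\subseteq\{1,\dots,N\}$ is given by a membership oracle and by a unitary that prepares $|S\rangle$, with inverse and controlled versions. Distinguishing $|S|=K$ from $|S|=K'$ with bounded error takes $\Omega(\min\{\sqrt{N/K},K^{1/3}\})$ calls.*

### 4.2 Proof

**Theorem 7 (Temperature errors).** *Let $\tau>0$, and let $N\ge\epsilon^{-2}$ exceed an absolute constant. Any algorithm that estimates $Z(\infty)$ for all $H:\chi\to\{0,1\}$ makes $\Omega(\min\{\tau^2/\epsilon^2,N^{1/5}\})$ calls in total to $\tau$-jittered reflections and exact queries.*

*Proof.* Let $K=\lceil N^{3/5}\rceil$ and $K'=\lceil(1+3\epsilon)K\rceil$. Since $\epsilon K\ge1$, we have $K'\le(1+4\epsilon)K$. Let $H$ vanish exactly on $S$. An estimate of $Z(\infty)=|S|$ with relative error $\epsilon$ distinguishes $K$ from $K'$. For every real $\beta$,
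$$|\mu_\beta\rangle=\cos\theta\,|S\rangle+\sin\theta\,|\chi\setminus S\rangle,\qquad \tan^2\theta=e^{c(|S|)-\beta},\qquad c(k)=\ln\frac{N-k}{k}.$$
Note that $|c(K)-c(K')|\le8\epsilon$.

For a given $\theta$, the oracles of Proposition 7 prepare this state approximately. First prepare $\cos\theta|1\rangle|S\rangle+\sin\theta|0\rangle|\chi\rangle$, and then erase the first qubit with a membership query. The error is $O(\sqrt{K/N})=O(N^{-1/5})$. So $O(1)$ calls reflect through the state, with error of the same order.

Now simulate an algorithm with $T$ calls, drawing the Gaussians ourselves and always computing $\theta$ from $c(K)$. If $|S|=K$, the only error is the approximation error $O(TN^{-1/5})$. If $|S|=K'$, using $c(K)$ also shifts the mean of every temperature error by at most $8\epsilon$. By Pinsker's inequality, this changes the joint law of the $T$ Gaussians by at most $4\epsilon\sqrt T/\tau$ in total variation.

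If $T$ is a small enough constant times $\min\{\tau^2/\epsilon^2,N^{1/5}\}$, the simulation succeeds with probability $0.6$ using $O(T)$ calls. After constant amplification, this contradicts Proposition 7. ∎

## 5 Faulty queries

### 5.1 Preliminaries

For $b\in\{0,1\}^N$, let $O_b|x,y\rangle=|x,y\oplus b_x\rangle$. For $0\le k<k'\le N$, put $\Delta=k'-k$ and $G=\sqrt{k'(N-k)}/\Delta$.

**Proposition 8 ([NW99]).** *Distinguishing Hamming weight $k$ from $k'$ takes $\Omega(G)$ exact queries.*

The usual form of this bound is $\sqrt{N/\Delta}+\sqrt{m(N-m)}/\Delta$, for a suitable $m\in\{k,k'\}$. It implies ours because $k'(N-k)\le m(N-m)+\Delta N$. We will also use $G\ge\sqrt{N/\Delta}\ge\sqrt{N/k'}$.

A faulty query can be controlled. When the control is off, we swap a uniform superposition into the answer register, and the query then acts trivially.

### 5.2 Proof

**Theorem 8 (Faulty queries).** *Let $0\le p<1$.*

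*(a) Distinguishing Hamming weight $k$ from $k'$ takes $\Theta((G+pN/k')/(1-p))$ $p$-faulty queries to $O_b$.*

*(b) $Z(\infty)$ can be estimated with an expected $O\big(\sqrt{N/Z(\infty)}/(\epsilon(1-p))\big)$ $p$-faulty queries to $O_H$, and no reflections.*

*Proof.* Write $s=1-p$.

*Upper bound in (a).* Let $S=\{x:b_x=1\}$, and let $\mathcal V$ be spanned by the uniform superpositions over $S$ and its complement. On $\mathcal V$, a phase query is the reflection through $|S\rangle$. Define $\theta,\theta'\in[0,\pi/2]$ by $\sin^2\theta=k/N$ and $\sin^2\theta'=k'/N$. Put
$$j=\big\lfloor\min\{s/p,\ \pi/(4\theta')-1/2\}\big\rfloor .$$

Apply $j$ faulty Grover iterations to the uniform state, followed by one faulty test. The state never leaves $\mathcal V$, so acceptance leaves exactly $|S\rangle$. We have $s^j\ge1/e$. Hence, if the weight is $k'$, the test accepts with probability $\Omega(s(j+1)^2k'/N)$.

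Since $2(j+1)\ge\min\{1/p,\pi/(4\theta')\}$, repeated attempts then find $|S\rangle$ with probability $0.99$ within
$$O\big((pN/k'+\sqrt{N/k'})/s\big)$$
queries. If they do not, answer $k$.

Once we have $|S\rangle$, Proposition 4 gives exact reflections on $\mathcal V$ at expected cost $20/s$. Phase estimation on the Grover iterate [BHMT02] separates the two cases with $O(1/(\theta'-\theta))$ reflections. This is $O(G)$, because
$$\Delta/N=\int_\theta^{\theta'}2\sin t\cos t\,dt\le2(\theta'-\theta)\sin\theta'\cos\theta .$$

*Lower bound in (a).* We can simulate $T$ faulty queries with $sT$ exact ones in expectation. So $T=\Omega(G/s)$, by Markov's inequality and Proposition 8.

The other term follows the argument of [RS08]; see also [ARS26]. We include it to track the dependence on $p>0$. Write $O_b=I-2\Pi_b$, where $\Pi_b=\sum_{x:b_x=1}|x\rangle\langle x|\otimes|-\rangle\langle-|$. The faulty query has Kraus operators $K_0=I-2s\Pi_b$ and $2\sqrt{ps}\,\Pi_b$.

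Defer all measurements. Let $\varphi_t$ be the pure state before query $t+1$ on the all-zero string, and let $\varphi_T$ be the final state. Define $\xi_t$ in the same way with each query replaced by $K_0$, and put $e_t=\varphi_t-\xi_t$. Since $(1-2s)^2+4ps=1$, Cauchy–Schwarz gives
$$\|e_{t+1}\|^2=\|(I-\Pi_b)e_t\|^2+\|(1-2s)\Pi_be_t+2s\Pi_b\varphi_t\|^2\le\|e_t\|^2+\frac sp\|\Pi_b\varphi_t\|^2 .$$
For a uniformly random $b$ of either weight, it follows that $\mathbb E\|e_T\|^2\le sTk'/(pN)$.

The final density matrix on input $b$ dominates $\xi_T\xi_T^\dagger$. Its trace distance from $\varphi_T$ is therefore at most $\sqrt{2\|e_T\|}$. If $sTk'/(pN)\le10^{-4}$, the average of this distance is below $1/6$ for both weights. The two acceptance probabilities then differ by less than $1/3$, so the algorithm fails.

*Part (b).* Let $S=H^{-1}(0)$. Consider the vectors
$$g=|S\rangle|0\rangle,\qquad h=|\chi\setminus S\rangle|0\rangle,\qquad h'=O_Hh,$$
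which are orthonormal unless $H\equiv0$. On their span $\mathcal V$, the query $O_H$ is the reflection through $\psi=(h-h')/\sqrt2$.

A faulty test on $|\chi\rangle|0\rangle$ accepts with probability $s(1-Z(\infty)/N)/2$ and leaves $\psi$. Try this $O(1/(s\epsilon))$ times, and output $N$ if no test accepts. If $N$ is not a valid estimate, then $1-Z(\infty)/N\ge\epsilon/2$, and some test accepts with probability $0.99$.

Given $\psi$, Proposition 4 supplies exact queries on $\mathcal V$. This space is preserved by the reflection through $|\chi\rangle|0\rangle$, and by a sign flip on answer value $0$. We can therefore run approximate counting [BHMT02], which uses $O(\sqrt{N/Z(\infty)}/\epsilon)$ queries in expectation. ∎

For constant $p>0$, part (a) gives $\Theta(N)$ for the weights $(0,1)$, as in [RS08], but $\Theta(\sqrt N)$ for the weights $(N-1,N)$. So the two oracles in the reduction of [CN24], $O_b$ and $O_H$ with $H=1-b$, are not interchangeable when they are faulty.

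## 6 Conclusions

Skipped reflections cost annealing algorithms a constant factor. Given exact queries, noise of constant rate below $1/2$ that commutes with the projector on the Gibbs state leaves the $1/\epsilon$ scaling intact, up to logarithmic factors. Gaussian errors in the temperature bring back $1/\epsilon^2$ on large state spaces.

Several questions remain. We do not know whether the additive term $L^2$ in Theorem 5(b) is necessary, or the extra factor $L^2$ in Theorem 6. Our simulation does not cover reflections at a superposition of temperatures. Finally, our partition function algorithms assume that only one of the two oracles is unreliable, and it would be interesting to match Theorem 5(c) when both are faulty.
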